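\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\FDP}{{\rm FDP}}
\newcommand{\Power}{{\rm Power}}
\newcommand{\BH}{{\rm BH}}

\begin{document}

\title{A Short Proof of FDR Control in Multiple Testing of Local Extrema for Detection of Change Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the false discovery rate (FDR) bound for the dSTEM algorithm of Cheng, He and Schwartzman, which locates jumps in Gaussian noise by testing the local extrema of a smoothed derivative. Earlier proofs show that each jump produces exactly one extremum and that the random Benjamini--Hochberg threshold converges. Neither fact is needed here: an elementary inequality bounds the false discovery proportion wherever the threshold falls. The original statement omits two hypotheses of the result from which it is derived, one on the kernel and one on the decay of correlations. We use weaker forms of both and show that the statement is false if either is removed. Under the unweakened hypotheses, the remainder improves from $O(a^{-1}+L^{-1/4})$ to $O(a^{-2}+L^{-1/3})$, where $a$ is the smallest jump and $L$ is the length of the sequence.
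\end{abstract}

\section{Introduction}
\label{sec:intro}

When a long data sequence contains many change points, a natural measure of error is the expected fraction of reported change points that are false. For independent observations, procedures controlling this false discovery rate (FDR) include those of Li, Munk and Sieling \cite{LMS} and of Davis and Walther \cite{DW}. For stationary Gaussian noise, Cheng, He and Schwartzman \cite{CHS} proposed the dSTEM algorithm, which applies the Benjamini--Hochberg (BH) procedure \cite{BH} to the local extrema of a smoothed derivative of the data. Their main result \cite[Theorem 3.1]{CHS} bounds its FDR, with rates, both at a fixed threshold and at the BH threshold.

The proof in \cite{CHS} is a reduction to that of Cheng and Schwartzman \cite[Theorem 3]{CS}, which adds rates to an argument of Schwartzman, Gavrilov and Adler \cite{SGA}. One first shows that each true peak produces exactly one local maximum. One then finds the limiting empirical distribution of the peak heights, solves the limiting BH equation, shows that the random threshold is close to the solution, and transfers the FDR bound from one threshold to the other. The later work of He, Cheng and Zhao \cite{HCZ} also proceeds through the limiting threshold. Our proof is simpler in two respects.

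First, additional extrema near a change point can only improve the bound. It is therefore enough that each jump produces at least one, and this follows by comparing three values of the process. Second, the BH threshold is never located. Its effect is bounded by an integral over all thresholds, whose expectation involves only variances at fixed levels. The proof has the following steps:
\begin{enumerate}
\item {\em One event}: if the noise and its derivative are small compared with the jumps, then every jump yields a high extremum and every false discovery is an extremum of pure noise.
\item {\em Fixed threshold}: apply Jensen's inequality.
\item {\em BH threshold}: an excess of null p-values at one level persists at nearby levels, so it is controlled by their Cram\'er--von Mises statistic.
\end{enumerate}
No lemma of \cite{CHS,CS,SGA} is used, and the variance bound needed in step 3 is proved below.

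The statement itself needs a correction. The model in \cite[\S 2.1]{CS} requires the slope of each peak to stay away from zero except near the mode, and the derivatives of the noise covariance to be integrable. The reduction in \cite{CHS} relies on these hypotheses, but the theorem there does not list them. Weaker versions appear below as (C3) and (C4). In \S\ref{sec:necessity}, which is not part of the proof, we show that the leading terms of the bounds can fail without (C3) and that the rate for the BH threshold can fail without (C4). The convergence itself needs only ergodicity.

Several ingredients are borrowed. Step 1 is a reduced form of the strong signal argument of \cite[Lemma 10]{SGA}, and step 2 is the argument of \cite[Lemma 12]{SGA}. The property of BH that we use is the self-consistency of Blanchard and Roquain \cite{BR}. Controlling the FDR through the null empirical distribution at all thresholds at once goes back at least to Storey, Taylor and Siegmund \cite{STS}; see also Sun \cite[Lemma 1]{Sun}. The inequality in step 3 is the classical comparison of the Kolmogorov and Cram\'er--von Mises distances. Mor Waknin and Shkolnisky \cite{MS} recently combined a global bound on the noise with a variance or ergodicity assumption for a different detector, in which the BH denominator is deterministic. Variance estimates related to Lemma \ref{lem:var} are known for zeros \cite{Cuzick} and for critical points \cite{ADD}.

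\section{The multiple testing scheme}

\subsection{The model}
\label{sec:model}

The data on $U(L)=(-L/2,L/2)$ are
\[
y(t)=\mu(t)+z(t),\qquad \mu(t)=\sum_{j=1}^J a_j\mathbf{1}(t\ge v_j),\qquad a=\min_j|a_j|>0 .
\]
Let $w$ be a symmetric unimodal probability density with support $[-c,c]$ and unique mode $0$, and put $w_\gamma(t)=w(t/\gamma)/\gamma$. So that the algorithm is defined, $w$ is twice differentiable on $(-c,c)$. It may jump at $\pm c$. The smoothed noise $z_\gamma=w_\gamma*z$ is a nonzero, centered, stationary ergodic Gaussian process with four times differentiable paths. Writing $X=z_\gamma'$ and $Y=(w_\gamma*y)'$, we have
\begin{equation}\label{eq:Y}
Y(t)=X(t)+\sum_{j=1}^J a_jw_\gamma(t-v_j).
\end{equation}
As in \cite{CHS}, the supports $S_j=[v_j-c\gamma,v_j+c\gamma]$ do not overlap and boundary effects are ignored, that is, $S_j\subset U(L)$. The kernel and the law of the noise are fixed, while $\mu$ may change with $L$.

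\subsection{The dSTEM algorithm}

\begin{algo}[\cite{CHS}]\label{alg}\hfill
\begin{enumerate}
\item {\em Differential smoothing}: compute $Y$.
\item {\em Candidates}: list the points $t\in U(L)$ with $Y'(t)=0$ and $Y''(t)\ne0$, and let $\tilde m$ be their number. The {\em height} of a candidate is $Y(t)$ at a local maximum and $-Y(t)$ at a local minimum.
\item {\em P-values}: give a candidate of height $u$ the p-value $F(u)$ defined in \eqref{eq:F}.
\item {\em Multiple testing}: report the candidates whose height exceeds a threshold, either fixed or chosen by BH.
\end{enumerate}
\end{algo}

\subsection{P-values}

For $-\infty\le u<\infty$, let $m(u)$ be the expected number of local maxima of $X$ above $u$ in a unit interval. This is $\E[\tilde m_{0,\gamma}(U(1),u)]$ in the notation of \cite{CHS}. The tail function of the height of a local maximum of $X$ is
\begin{equation}\label{eq:F}
F(u)=m(u)/m(-\infty).
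\end{equation}
By (G2) below, $F$ is a decreasing bijection from $\R$ onto $(0,1)$ with a Gaussian tail bound.

\subsection{Error definitions and power}

Fix a location tolerance $b>0$. A candidate is {\em false} if it lies in none of the intervals $(v_j-b,v_j+b)$. Let $R(u)$ be the number of candidates of height greater than $u$, and $V(u)$ the number of false ones among them. Then
\[
\FDP(u)=\frac{V(u)}{R(u)\vee1},\qquad \FDR_\gamma(u;b)=\E[\FDP(u)].
\]
A change point is {\em detected} if $(v_j-b,v_j+b)$ contains a reported maximum when $a_j>0$, or a reported minimum when $a_j<0$. The expected fraction of detected change points is $\Power_\gamma(u;b)$.

On the smoothed null region $\mathbb S_{0,\gamma}=U(L)\setminus\bigcup_jS_j$ we have $Y=X$. Let $N(u)$ be the number of candidates in $\mathbb S_{0,\gamma}$ of height greater than $u$, and put $M=N(-\infty)$. Since $X$ and $-X$ have the same law,
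\begin{equation}\label{eq:EN}
\E N(u)=2m(u)(L-2c\gamma J)=F(u)\,\E M .
\end{equation}

\subsection{Classical facts on Gaussian processes}

Let $r(t)=\E[X(0)X(t)]$ and $\xi(t)=(X(t),X'(t),X''(t))$. The function $r$ has six bounded derivatives. We use the following facts.
\begin{enumerate}
\item[(G1)] A stationary Gaussian process is ergodic if and only if its spectral measure has no atoms, and it is then weakly mixing \cite[Ch.~14]{CFS}. In particular $\xi(0)$ has a density $\varphi$.

\item[(G2)] {\em Kac--Rice formulas} \cite[Theorems 6.2 and 6.4]{AW}. Put $f_u(x)=|x_3|\mathbf 1(-x_1\,{\rm sgn}\,x_3>u)$ for $x\in\R^3$. The expected number of local extrema of $X$ of height greater than $u$ in a set $B$ is $\int_B\int_{x_2=0}f_u\varphi\,dx\,dt$. Suppose $B$ and $B'$ lie in compact intervals on whose product $(\xi(t),\xi(t'))$ has a density $\varphi_{t,t'}$. Then the expected product of the counts in $B$ and $B'$ is
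\[
\int_B\int_{B'}\int_{x_2=x_2'=0}f_u(x)f_u(x')\varphi_{t,t'}(x,x')\,dx\,dx'\,dt'\,dt .
\]
The first formula also holds after adding a deterministic $C^2$ function to $X$, with the density shifted accordingly.

\item[(G3)] {\em Rice's bound} \cite[Ch.~10]{CL}. If $Z$ is a differentiable centered stationary Gaussian process with $\Var Z=s^2>0$ and $\Var Z'=s_1^2$, then counting crossings of $\pm x$ gives
\[
\P\Big(\sup_{U(L)}|Z|>x\Big)\le\Big(1+\frac{Ls_1}{\pi s}\Big)e^{-x^2/(2s^2)},\qquad x>0.
\]

\item[(G4)] The number of zeros of $X'$ in $[0,1]$ has a finite second moment. This is the Cram\'er--Leadbetter criterion \cite{CL,KL}, which requires $(r^{(4)}(0)-r^{(4)}(t))/t$ to be integrable near $0$. Here that quotient is $O(t)$.

\item[(G5)] Almost surely, no endpoint of an $S_j$ is a candidate, and every local extremum of $Y$ interior to an $S_j$ is a candidate.
\end{enumerate}
The first part of (G5) holds because $X'(t)$ has a density. The second is Bulinskaya's lemma, whose proof we recall because $w''$ need not be continuous. Near any $t_0$, regression gives $Y'=X'(t_0)g+Z$, where $g>0$ is deterministic and $Z$ is independent of $X'(t_0)$. A common zero of $Y'$ and $Y''$ makes $-X'(t_0)$ a critical value of $Z/g$. The critical values of a differentiable function of one variable form a null set, so this has probability zero.

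\section{Asymptotic FDR control and power consistency}
\label{sec:main}

Fix $\alpha\in(0,1)$. Let $k$ be the largest $i$ such that at least $i$ p-values are below $i\alpha/\tilde m$. The BH procedure reports the candidates with p-value below $\tau=k\alpha/\tilde m$, or equivalently with height above $\tilde u_\BH=F^{-1}(\tau)$. Nothing is reported if $k=0$ or $\tilde m=0$. Its FDR and power are denoted by $\FDR_{\BH,\gamma}(b)$ and $\Power_{\BH,\gamma}(b)$.

Dependence in the noise is measured by
\[
\rho_L=\frac1L\int_0^L\psi(t)\,dt,\qquad \psi(t)=\sum_{i=0}^4r^{(i)}(t)^2 .
\]
By (G1), each $r^{(i)}$ is the Fourier transform of a finite complex measure without atoms. Wiener's lemma says that the mean square of such a transform tends to zero, so $\rho_L\to0$ for every noise in the model. The conditions are as follows.
\begin{enumerate}
\item[(C1)] The model is that of \S\ref{sec:model}.
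\item[(C2)] $L\to\infty$, $(\log L)/a^2\to0$, and $J/L=A_1+O(a^{-2}+L^{-1/2})$ for some $A_1>0$.
\item[(C3)] $|w_\gamma'|$ is bounded away from zero on $\{t:b\le|t|<c\gamma\}$.
\item[(C4)] $\rho_L=O(L^{-3/4})$.
\end{enumerate}
Conditions (C1) and (C2) are those of \cite{CHS}. Condition (C3) is void when $b\ge c\gamma$. The hypotheses of \cite[\S2.1]{CS}, applied to \eqref{eq:Y}, include the integrability of $r,\dots,r^{(4)}$, which gives $\rho_L=O(L^{-1})$. They also include
\begin{equation}\label{eq:shape}
\sup_{|t|\le\delta}w_\gamma''(t)<0\quad\text{and}\quad\inf_{\delta\le|t|<c\gamma}|w_\gamma'(t)|>0\qquad\text{for some }\delta\in(0,c\gamma),
\end{equation}
which gives (C3) for every $b$. Put
\[
q(u)=\frac{2m(u)(1-2c\gamma A_1)}{2m(u)(1-2c\gamma A_1)+A_1},\qquad q_0=q(-\infty).
\]
Below, $C$ and $\kappa$ are positive constants that do not depend on $L$ or $\mu$.

\begin{theorem}\label{thm:FDR}
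Assume (C1), (C2) and (C3).

(i) For every fixed threshold $u$,
\[
\FDR_\gamma(u;b)\le q(u)+O(a^{-2}+L^{-1/2}).
\]

(ii) For the BH threshold,
\[
\FDR_{\BH,\gamma}(b)\le\alpha q_0+O(a^{-2}+L^{-1/2}+\rho_L^{1/3}).
\]
This remainder always tends to zero. Under (C4) it is $O(a^{-2}+L^{-1/4})$, and hence $O(a^{-1}+L^{-1/4})$ as stated in \cite{CHS}. If $\psi$ is integrable, it is $O(a^{-2}+L^{-1/3})$.
\end{theorem}

\begin{proof}
{\em Step 1: one event.} Let $\beta=\min(b,c\gamma/2)$. Choose $\varepsilon>0$ smaller than the lower bound in (C3) and such that $2\varepsilon<w_\gamma(0)-w_\gamma(\beta)$. Let
\[
\Omega=\{|X|\le\varepsilon a\text{ and }|X'|\le\varepsilon a\text{ on }U(L)\}.
\]
By (G3) and $(\log L)/a^2\to0$, we have $\P(\Omega^c)=O(e^{-\kappa a^2})$.

On $\Omega$, $Y'(t)\neq0$ whenever $b\le|t-v_j|<c\gamma$. So every false candidate lies in $\mathbb S_{0,\gamma}$, where heights are at most $\varepsilon a$. If $a_j>0$, then $Y(v_j)>Y(v_j\pm\beta)$ and $Y(v_j)>\varepsilon a$. The maximum of $Y$ over $[v_j-\beta,v_j+\beta]$ is therefore interior, and by (G5) it is a candidate of height greater than $\varepsilon a$. The same holds for the minimum if $a_j<0$. Any threshold that admits a false candidate thus admits these $J$ candidates as well. On $\Omega$ we obtain, for all $u$ simultaneously,
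\begin{equation}\label{eq:counts}
\tilde m\ge M+J,\qquad V(u)\le N(u),\qquad R(u)\ge N(u)+J\ \text{ if }V(u)>0 .
\end{equation}

{\em Step 2: fixed threshold.} By \eqref{eq:counts}, $\FDP(u)\le N(u)/(N(u)+J)$ on $\Omega$. Jensen's inequality, \eqref{eq:EN} and (C2) give, for $-\infty\le u<\infty$,
\begin{equation}\label{eq:jensen}
\E\frac{N(u)}{N(u)+J}\le\frac{\E N(u)}{\E N(u)+J}=q(u)+O(a^{-2}+L^{-1/2}).
\end{equation}
Adding $\P(\Omega^c)$ proves (i).

{\em Step 3: BH threshold.} Let $G(s)$ be the number of candidates in $\mathbb S_{0,\gamma}$ with p-value below $s\in[0,1]$. Thus $G(F(u))=N(u)$ and $G(1)=M$. Put $D=\max\{G(\tau)-\tau M,0\}$. The procedure reports $R\ge k$ candidates, so $\tau\le\alpha R/\tilde m$. If $\Omega$ occurs and there is a false discovery, then \eqref{eq:counts} gives
\begin{equation}\label{eq:key}
\FDP(\tilde u_\BH)\le\frac{\tau M+D}{R}\le\alpha\frac{M}{M+J}+\frac DJ .
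\end{equation}
The outer inequality is trivial if there is no false discovery.

Suppose $D>0$. As $G$ is nondecreasing, $G(s)-sM\ge D-M(s-\tau)$ for $\tau\le s\le1$. The left side vanishes at $s=1$, so $\tau+D/M\le1$. Squaring and integrating over $[\tau,\tau+D/M]$ yields
\begin{equation}\label{eq:cvm}
D^3\le3MI,\qquad I=\int_0^1(G(s)-sM)^2\,ds,
\end{equation}
which also holds when $D=0$. By \eqref{eq:EN}, $G(s)-sM$ has mean zero. Hence $\E I\le4\sup_u\Var N(u)\le CL^2\rho_L$ by Lemma \ref{lem:var} below. By H\"older's inequality,
\[
\E D\le(3\,\E M\,\E I)^{1/3}\le CL\rho_L^{1/3}.
\]
Now take expectations in \eqref{eq:key}, use \eqref{eq:jensen} with $u=-\infty$ and $J/L\to A_1>0$, and add $\P(\Omega^c)$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:var}
Under (C1), $\Var N(u)\le CL^2\rho_L$ uniformly in $L\ge1$ and $-\infty\le u<\infty$.
\end{lemma}

\begin{proof}
Divide $[-L/2,L/2]$ into closed intervals $B_i$ with lengths in $[1/2,1]$, and let $N_i$ be the contribution of $B_i$ to $N(u)$. It suffices to show that
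\begin{equation}\label{eq:cov}
|\Cov(N_i,N_j)|\le C\int_{B_i}\int_{B_j}\psi(t-t')\,dt'\,dt,
\end{equation}
since these double integrals sum to at most $2L^2\rho_L$. Let $\theta\in(0,\psi(0))$ be a small constant, chosen below.

Suppose first that $\psi(t-t')\le\theta$ throughout $B_i\times B_j$. The cross-covariance matrix $K=K(t-t')$ of $\xi(t)$ and $\xi(t')$ has entries $\pm r^{(l)}(t-t')$ with $l\le4$, so $\|K\|^2\le3\psi(t-t')$. Let $\varphi_K$ be the Gaussian density on $\R^3\times\R^3$ with both marginals $\varphi$ and cross-covariance $K$. Choose $\theta$ so that its covariance matrix is uniformly positive definite for $\|K\|^2\le3\theta$. On this ball, $\varphi_K$ and its first two derivatives in $K$ are bounded by $Ce^{-\kappa(|x|^2+|x'|^2)}$. Since $0\le f_u(x)\le|x_3|$, the function
\[
\Gamma(K)=\int_{x_2=x_2'=0}f_u(x)f_u(x')\varphi_K(x,x')\,dx\,dx'
\]
has second derivatives bounded uniformly in $u$. It is even, because $f_u(-x')=f_u(x')$. Hence $|\Gamma(K)-\Gamma(0)|\le C\|K\|^2$. By (G2), $\Cov(N_i,N_j)$ is the integral of $\Gamma(K(t-t'))-\Gamma(0)$ over $(B_i\cap\mathbb S_{0,\gamma})\times(B_j\cap\mathbb S_{0,\gamma})$, and \eqref{eq:cov} follows.

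Otherwise $\psi(t-t')>\theta$ somewhere in $B_i\times B_j$. As $\psi$ is Lipschitz, the double integral in \eqref{eq:cov} then exceeds a fixed positive constant. The left side is bounded by Cauchy--Schwarz and (G4), so \eqref{eq:cov} holds again.
\end{proof}

The same event gives the power consistency in \cite[Theorem 3.3]{CHS}, with an exponential rate. Curvature at the mode is used only for the BH threshold, where $\tilde m$ must now be bounded from above.

\begin{theorem}\label{thm:power}
Assume (C1), (C2) and (C3).

(i) For every fixed threshold $u$, $\Power_\gamma(u;b)=1-O(e^{-\kappa a^2})$.

(ii) If \eqref{eq:shape} holds, then $\Power_{\BH,\gamma}(b)=1-O(e^{-\kappa a^2})$.
\end{theorem}

\begin{proof}
Once $\varepsilon a\ge u$, Step 1 shows that all change points are detected on $\Omega$. This proves (i).

For (ii), let $\Omega'=\Omega\cap\{|X''|\le\varepsilon a\text{ on }U(L)\}$. By (G3), its complement has probability $O(e^{-\kappa a^2})$. If $\varepsilon$ is small, then on $\Omega'$ the function $Y'$ is strictly monotone for $|t-v_j|\le\delta$ and nonzero on the rest of the interior of $S_j$. So $\tilde m=M+J$, and the $J$ candidates of Step 1 are all reported unless $F(\varepsilon a)>\alpha J/(M+J)$. By Markov's inequality, this has probability at most $F(\varepsilon a)(\E M+J)/(\alpha J)=O(e^{-\kappa a^2})$.
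\end{proof}

\begin{example}[Gaussian autocorrelation model]
Let $w$ be a truncated Gaussian density, as used in \cite{CHS}, and let $z$ have covariance proportional to $e^{-t^2/\ell^2}$ with $\ell>0$. Then \eqref{eq:shape} holds with $\delta=\gamma\min(1,c)/2$, and $\psi$ is integrable. Both theorems apply for every $b>0$, and $\FDR_{\BH,\gamma}(b)\le\alpha q_0+O(a^{-2}+L^{-1/3})$.
\end{example}

\section{Counterexamples without the added conditions}
\label{sec:necessity}

Throughout this section $c=\gamma=1$ and $b=1/4$. For a spacing $d>2$ and odd $J$, take $L=Jd$ and place a jump of size $a\ge L$ at each point of $d\mathbb Z\cap U(L)$. Then (C2) holds with $A_1=1/d$. The event $\Omega'$ is defined as above, with $\varepsilon$ small.

\subsection{A kernel that vanishes smoothly}

If the slope of the kernel vanishes at the edge of its support, a false extremum appears at the foot of a peak with a probability that does not decrease with the size of the jump.

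\begin{proposition}\label{prop:kernel}
Let $w(t)=\frac{35}{32}(1-t^2)_+^3$ and let $z$ have covariance $e^{-t^2}$, so that (C1), (C2) and (C4) hold. Fix $u>0$ and $\alpha\in(0,1)$. If $d$ is close enough to $2$, then
\[
\liminf\FDR_\gamma(u;b)>q(u)\qquad\text{and}\qquad\liminf\FDR_{\BH,\gamma}(b)>\alpha q_0 .
\]
\end{proposition}

\begin{proof}
As $d\downarrow2$, both $q(u)$ and $q_0$ tend to zero. It therefore suffices to find positive lower bounds that do not depend on $d\in(2,3]$.

On $\Omega'$, $Y$ is strictly concave and greater than $\varepsilon a$ on each $[v_j-b,v_j+b]$, with an interior maximum. So exactly $J$ candidates are not false. Let $W$ count the $j$ with $X(v_j-1)<-u$ and $X'(v_j-1)<0$. Since $w(-1)=w'(-1)=0$, for such $j$ the minimum of $Y$ over $[v_j-1,v_j-b]$ is interior and below $-u$. It is a false candidate of height greater than $u$. At any threshold not exceeding $u$, therefore,
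\[
\FDP\ge\frac W{W+J}\ge\frac W{2J}\qquad\text{on }\Omega'.
\]
The ergodic theorem gives $W/J\to\frac12\P(X(0)<-u)$. Hence $\liminf\FDR_\gamma(u;b)\ge\frac14\P(X(0)<-u)$.

For the BH threshold, write $g=Y-X$ and let $\varphi_1$ be the density of $X'(0)$. By (G2),
\[
\E\tilde m\le\int_{U(L)}\big(\E|X''(0)|+|g''(t)|\big)\varphi_1(g'(t))\,dt\le CL+3J,
\]
because $g'$ has three monotone pieces on each $S_j$. Thus $\P(\tilde m\le C_1J)\ge1/2$ for some $C_1$ not depending on $d$. On the intersection of this event with $\Omega'$, and for large $a$, we have $k\ge J$ and so $\tau\ge\alpha/C_1$. Choose $u_0>0$ with $F(u_0)\le\alpha/C_1$. Then $\tilde u_\BH\le u_0$ on that intersection, which gives $\liminf\FDR_{\BH,\gamma}(b)\ge\frac18\P(X(0)<-u_0)$.
\end{proof}

\subsection{Noise that is only ergodic}

A weak sinusoid of random amplitude makes the number of candidates fluctuate, and this raises the FDR at second order. Conditioning on a common factor is how Dobriban \cite{Dob} showed that BH can exceed its nominal level, and our expansion is of the kind obtained by Sun \cite[Theorem 3]{Sun}. A standard category argument then transfers the effect to an ergodic process.

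\begin{proposition}\label{prop:ergodic}
Let $w(t)=\frac34(1-t^2)_+$, which satisfies \eqref{eq:shape}, and let $d=3$. For every sufficiently small $\alpha$, there are a noise satisfying (C1) and a sequence $(L,a)$ satisfying (C2) along which
\[
\FDR_{\BH,\gamma}(b)>\alpha q_0+1/\log L .
\]
\end{proposition}

\begin{proof}
Let $\mathcal K\subset(0,\infty)$ be a finite union of nondegenerate compact intervals on which the Fourier transform $\hat w$ has no zero. Every finite measure $\nu$ on $\mathcal K$ defines a process $X$ with $r(t)=\int\cos(\omega t)\,\nu(d\omega)$. This process is $z_\gamma'$ for the smooth noise $z$ associated in the same way with $\nu(d\omega)/(\omega\hat w(\omega))^2$. We consider only measures for which $\xi(0)$ has a density.

For fixed $L$, let $a\to\infty$. By the proof of Theorem \ref{thm:power}, $\FDR_{\BH,\gamma}(b)$ tends to the FDR of BH applied to the $M$ null p-values together with $J$ zeros. Call this limit $\Phi_L(\nu)$. By (G1), it suffices to find an atomless $\nu$ such that $\Phi_L(\nu)>\alpha q_0(\nu)+1/\log L$ for infinitely many $L$.

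{\em Step 1: adding an atom.} Let $\nu$ be atomless, and let $\omega\in\mathcal K$ with $\omega/\pi$ irrational. The measure $\nu_\eta=\nu+\eta\delta_\omega$ corresponds to $X(t)+\sqrt{2\eta\zeta}\cos(\omega t+\vartheta)$, where $\zeta$ is standard exponential, $\vartheta$ is a uniform phase, and $X,\zeta,\vartheta$ are independent. Given $\zeta$, this process is ergodic under the shift by $3$, because $X$ is weakly mixing. Since $|\mathbb S_{0,\gamma}|=J$, (G2) gives $N(u)/J\to n(u,\eta\zeta)$ almost surely, where
\[
n(u,y)=\int_{x_2=0}f_u(x)\,\E\varphi\big(x-\sqrt{2y}\,(\cos\vartheta,-\omega\sin\vartheta,-\omega^2\cos\vartheta)\big)\,dx .
\]
This is a smooth even function of $\sqrt{2y}$ whose derivatives grow at most linearly. Hence $n(u,y)=n(u,0)+y\dot n(u)+O(y^2+y^3)$ for some function $\dot n$, and likewise for the derivatives in $u$.

Put $\lambda_\eta=\E n(-\infty,\eta\zeta)$. For $\nu_\eta$ the p-value function is $\E n(u,\eta\zeta)/\lambda_\eta$, and $q_0(\nu_\eta)=\lambda_\eta/(1+\lambda_\eta)$. By monotonicity, $G(s)/J$ converges uniformly. Write its limit as $s(\lambda_\eta+\chi(s))$. Then
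\begin{equation}\label{eq:chi}
\E\chi(s)=0,\qquad\chi=\eta(\zeta-1)h+O(\eta^2(1+\zeta)^3),\qquad h(F(u))=\dot n(u)/F(u),
\end{equation}
where $F$ belongs to $\nu$. The expansion holds at $s=1$ and in $C^2$ on compact subsets of $(0,1)$.

The maximality of $k$ gives $\tau(M+J)=\alpha(G(\tau)+J)$. Put $T=1+\lambda_\eta$ and $T_\alpha=1+(1-\alpha)\lambda_\eta$. Every limit point of $(\tau,\FDP)$ as $L\to\infty$ then satisfies $\alpha/(T+\chi(1))\le\tau\le\alpha$ and
\[
\tau=\frac{\alpha}{T_\alpha+\chi(1)-\alpha\chi(\tau)},\qquad
\FDP=\alpha\,\frac{\lambda_\eta+\chi(\tau)}{T+\chi(1)} .
\]
The event $\zeta>\eta^{-1/4}$ contributes $o(\eta^3)$ to all expectations below. Off this event, $\chi$ is small and $\tau$ stays in a fixed compact subset of $(0,1)$. With $s_0=\alpha/T_\alpha$, the first equation gives
\[
\tau-s_0=s_0\,\frac{\alpha\chi(s_0)-\chi(1)}{T_\alpha}+O(\|\chi\|^2),
\]
where $\|\chi\|$ is $|\chi(1)|$ plus the $C^2$ norm on that compact set. Insert this in the second equation and expand to second order in $\chi$. The linear terms have mean zero by \eqref{eq:chi}, and $\Var\,\zeta=1$. Fatou's lemma therefore gives
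\begin{equation}\label{eq:excess}
\liminf_{L\to\infty}\Phi_L(\nu_\eta)\ge\alpha q_0(\nu_\eta)+\alpha Q\eta^2-O(\eta^3),
\end{equation}
where, with $T$, $T_\alpha$ and $s_0$ evaluated at $\eta=0$,
\[
Q=\frac{\lambda_0h(1)^2}{T^3}-\frac{h(s_0)h(1)}{T^2}+\frac{s_0h'(s_0)\,(\alpha h(s_0)-h(1))}{T\,T_\alpha}.
\]

{\em Step 2: making $Q$ positive.} The function $\dot n(u)$ is the derivative of $2m(u)$ with respect to the three variances of $X,X',X''$ in the direction $(1,\omega^2,\omega^4)$. So, for given $\alpha$ and $\omega$, $Q$ is a continuous function of these variances.

Fix a nonzero atomless measure $\nu_*$ on a compact interval where $\hat w\neq0$. We have $m(u)=\varphi_1(0)\E[(X'')^-\mathbf 1(X>u)]$, with $\varphi_1$ the density of $X'(0)$. By the heat equation, the derivative of $m(u)$ in $\Var X''$ is a positive multiple of $\P(X>u\mid X''=0)$. As $\omega\to\infty$, therefore, $\omega^{-4}h$ converges, together with its derivative on $(0,1)$, to a positive multiple of the function $h_\infty$ given by
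\[
h_\infty(F(u))=\P(X>u\mid X''=0)/F(u),\qquad h_\infty(1)=1 .
\]
For $u\ge0$, $-F'(u)$ is at least a constant times the density of $X$ at $u$, whereas $\Var(X\mid X'')<\Var X$. Hence $(sh_\infty(s))'\to0$ as $s\to0$. It follows that $h_\infty(s)\to0$ and $sh_\infty'(s)\to0$. Since $s_0\le\alpha$, the expression for $Q$ with $h_\infty$ in place of $h$ is positive for all small $\alpha$. Fix such an $\alpha$. Then fix a large $\omega$, with $\hat w(\omega)\ne0$ and $\omega/\pi$ irrational, for which $Q(\nu_*)>0$. Take $\mathcal K$ to contain $\omega$ and the support of $\nu_*$.

{\em Step 3: removing the atom.} The measures on $\mathcal K$ for which $\xi(0)$ has a density and $Q>0$ form a nonempty weakly open set $\mathcal M$, which is a Baire space. The functions $q_0$ and $\Phi_L$ are continuous on $\mathcal M$. Indeed, weak convergence of measures on $\mathcal K$ implies uniform convergence of $F$ and convergence in law of $X$ in $C^2[-L/2,L/2]$. Almost surely, the critical points of the limit are nondegenerate, avoid the boundary of $\mathbb S_{0,\gamma}$, and have no p-value in $\alpha\mathbb Q$. The FDP is locally constant at such a path.

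Consequently the sets
\[
\mathcal O_l=\{\nu\in\mathcal M:\ \Phi_L(\nu)>\alpha q_0(\nu)+1/\log L\ \text{ for some }L=3J\ge l,\ J\text{ odd}\}
\]
are open. The atomless measures form a dense $G_\delta$ in $\mathcal M$, and by \eqref{eq:excess} each of them is a limit of measures $\nu_\eta\in\mathcal O_l$. So every $\mathcal O_l$ is dense. By Baire's theorem, $\bigcap_l\mathcal O_l$ contains an atomless measure.
\end{proof}

\section{Discussion}

\subsection{Other multiple testing procedures}
The proof of Theorem \ref{thm:FDR}(ii) uses only the inequality $\tau\le\alpha R/\tilde m$. The same bound therefore holds for every data-dependent p-value threshold with this property, such as the step-down version of BH.

\subsection{The kernel and the rate}
Truncated Gaussian and Epanechnikov kernels satisfy (C3) at every tolerance. Kernels that vanish smoothly satisfy it only when $b\ge c\gamma$, in which case the extrema at the foot of a peak are not counted as false. Propositions \ref{prop:kernel} and \ref{prop:ergodic} concern the stated bounds, and neither asserts that the FDR of BH exceeds $\alpha$. We do not claim that the exponent $1/3$ in Theorem \ref{thm:FDR} is optimal.

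\end{document}
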